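# Contraction Tubes for Bilinear Koopman Models: Exact Realization with Memory and Factoring Hardness without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what it costs to turn a robust control contraction metric (RCCM) for a bilinear Koopman model into a controller that keeps the certified tube. We construct bilinear models with smooth, explicit RCCMs on which static tracking is as hard as integer factoring. Any memoryless circuit that keeps the tube up to a prescribed polynomial factor, without preview of the nominal input, yields with polynomial overhead a circuit that factors products of two primes. This holds although static feedbacks exist, the state is measured exactly and offline computation is unlimited. In contrast, for every bilinear model with an RCCM and a convex disturbance set, a chain of $J$ stored links realizes the tube with no optimization and no loss in the constants, provided that $J(J+1)\ge\chi/(1-\sigma)$. Here $\chi$ measures the bilinear term over the tube and $\sigma<1$ measures the jumps of the nominal state, both relative to the disturbance set. For $\sigma=0$, this condition is sharp among chain controllers. On the hard models, polynomially many links suffice.

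## I. Introduction

Tube model predictive control (MPC) combines a nominal planner with a tracking controller that keeps the plant near the plan [1]. For bilinear Koopman models [2], de Jong and Lazar [3] derive the tracking controller from an RCCM in the lifted space, while Higuchi and Sato [4], [5] use a metric in the original coordinates. Because the lifted dimension is large, the metric and gain in [3] are neural networks, which remain cheap to evaluate.

A contraction metric [6], [7], however, only describes infinitesimal errors. Finite errors are usually handled by integrating the gain along a minimizing geodesic, and the guarantees in [3] are proved for this feedback. The implemented controller instead runs a few quadratic programs (QPs) on a pseudospectral grid [8], restarting from a straight line at each sampling instant. Like learned tracking laws [9], it is a static function of the current measured and nominal signals.

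This raises a natural question. *If an RCCM for a high-dimensional bilinear model is valid and cheap to evaluate, can some cheap static feedback keep its tube? If not, what should the controller store?* Our contributions are the following.

- **(C1)** For convex disturbance sets, we give a finite-dimensional controller that attains the tube, contraction rate and disturbance gain of any RCCM for a bilinear model. It evaluates the gain $O(1+\sqrt{\chi/(1-\sigma)})$ times per step and never evaluates the metric (Theorem 1).
- **(C2)** For undisturbed nominal trajectories, we show that the number of links is exactly optimal in the worst case among controllers of this form (Theorem 2).
- **(C3)** We construct models on which this controller has polynomial size, while no static controller without preview does, unless products of two primes can be factored by polynomial-size circuits. The lower bound survives a polynomial inflation of the tube and logarithmically many bits of memory (Theorem 3 and Corollary 1).

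*Related work:* Propagating a path through the model goes back to the open-loop controller in [6]. Non-minimizing paths are used in [10], and a continuous-time dynamic realization is given in [11]. Closest to (C1) is the recent preprint [12]. It shows that the contraction property and constraint tightening of discrete-time RCCMs hold along any piecewise $C^1$ curve, and obtains tube MPC without online geodesics. Avoiding geodesics is therefore not our contribution. Relative to that result on curves, (C1) and (C2) determine how many stored points make a finite implementation exact. They rely on the classical exactness of the midpoint rule for quadratic maps [13].

To our knowledge, (C3) is the first computational lower bound that covers every static realization of a given RCCM. Hardness results in control typically concern synthesis [14], [15], whereas here the certificate is supplied. In [16], static feedback fails for uncertain linear systems because no suitable law exists, whereas here it exists but is hard to evaluate. Our reduction borrows the idea of a binding commitment [17]. Injective one-way functions play a similar role in proof complexity [18].

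Section II fixes the setting. Section III develops the chain controller and Section IV proves the lower bound. Section V compares three controllers in closed form, and Section VI concludes.

### Notations and basic definitions

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\xi\|_M^2:=\xi^\top M\xi$. The closed convex hull is $\operatorname{conv}$. A superscript $+$ marks the next time instant. If $p$ is a state coordinate, then $\dot p$ is the corresponding component of a tangent vector $\xi$, and never a time derivative. A gain is specified by listing $\dot u=K(z)\xi$.

## II. Preliminaries on Robust Contraction Tubes

We consider a lifted state $z\in\mathbb R^{n_z}$ that obeys

$$z_{k+1}=F(z_k,u_k)+w_k,\qquad F(z,u):=F_0+Az+B_0u+N(u)z, \tag{1}$$

where $N(u):=\sum_i u_iB_i$ and $w_k\in\mathbb W$ is the model mismatch. The Jacobians of $F$ are $A(u):=A+N(u)$ and $B(z):=B_0+[B_1z\ \cdots\ B_{n_u}z]$. The offset $F_0$ can be removed by a shift of the state whenever $I-A$ is invertible, as it is in our examples.

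**Assumption 1.** The set $\mathbb W$ is compact and convex with $0$ in its interior, and the state constraint set $\mathbb Z$ is closed. There are a positive definite matrix function $M$, a gain $K$ that is continuous and bounded on $\mathbb Z$, and constants $\alpha\in(0,1)$ and $\nu,\alpha_1>0$ such that $M\succeq\alpha_1I$ on $\mathbb Z$ and

$$\big\|(A(u)+B(z)K(z))\xi+\omega\big\|^2_{M(F(z,u)+w)}\le(1-\alpha)\|\xi\|^2_{M(z)}+\nu\|\omega\|^2 \tag{2}$$

for all $z\in\mathbb Z$, $u\in\mathbb U$, $w\in\mathbb W$ and $\xi,\omega\in\mathbb R^{n_z}$.

Inequality (2) is the Schur complement form of the matrix inequality in [3]. Fix $\sigma\in[0,1)$ and define

$$R:=\max_{w\in\mathbb W}\|w\|,\qquad\delta:=(1+\sigma)R\sqrt{\nu/\alpha},\qquad\mathbb E:=\{(z,\xi):z\in\mathbb Z,\ \|\xi\|_{M(z)}\le\delta\}.$$

The certified state and input tubes are

$$\mathbb D_z:=\operatorname{conv}\{\xi:(z,\xi)\in\mathbb E\},\qquad\mathbb D_u:=\operatorname{conv}\{K(z)\xi:(z,\xi)\in\mathbb E\}.$$

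For affine constraints, these sets give the usual contraction-based tightening [19]. When $\mathbb W$ is a ball, $\delta$ is at most the radius $\delta_{\max}$ of [3].

**Definition 1 (Admissible nominal trajectory).** A trajectory $\bar z_{k+1}=F(\bar z_k,\bar u_k)+\bar w_k$ is admissible if, for all $k$,

$$\bar w_k\in\sigma\mathbb W,\qquad\bar z_k+\mathbb D_z\subseteq\mathbb Z,\qquad\bar u_k+\mathbb D_u\subseteq\mathbb U.$$

**Problem 1 (Tube realization).** An admissible nominal trajectory with $\bar z_0=z_0$ is revealed one step at a time. Choose $u_k$ causally so that $z_k-\bar z_k\in\mathbb D_z$ and $u_k-\bar u_k\in\mathbb D_u$ for all $k$ and all disturbances in $\mathbb W$.

**Remark 1 (Static solutions).** Suppose that $F(\mathbb Z\times\mathbb U)+\mathbb W\subseteq\mathbb Z$. Let $\gamma:[0,1]\to\mathbb Z$ be a Lipschitz path from $\bar z$ to $z$ with $\|\gamma'\|_{M(\gamma)}\le\delta$ almost everywhere. Define

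$$u(s):=\bar u+\int_0^sK(\gamma(\tau))\gamma'(\tau)\,d\tau\in\bar u+\mathbb D_u,$$

and apply $u(1)$. The path $F(\gamma(s),u(s))+sw+(1-s)\bar w$ lies in $\mathbb Z$, joins the successor states and, by (2), again has speed at most $\delta$. Selecting one such path for each pair $(\bar z,z)$ that admits one therefore solves Problem 1 by static feedback. Geodesic feedback is one such selection.

## III. Exact Tube Realization by a Finite Chain

This section replaces the path in Remark 1 by finitely many stored points.

### A. Chain controller

Fix weights $0=s_0<s_1<\dots<s_J=1$. The controller uses nodes $z^0_k,\dots,z^J_k$, where $z^0_k=z_k$ is the plant and $z^J_k=\bar z_k$ is the nominal state. Initially all nodes equal $z_0$.

**Algorithm 1 (Chain controller at time $k$).**

1. Set $u^J_k:=\bar u_k$. For $j=J,\dots,1$, compute
$$\hat z^j_k:=\tfrac12(z^{j-1}_k+z^j_k),\qquad u^{j-1}_k:=u^j_k+K(\hat z^j_k)(z^{j-1}_k-z^j_k).$$
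2. Apply $u_k:=u^0_k$.
3. When $z_{k+1}$ and $\bar z_{k+1}$ are available, recover $w_k$ and $\bar w_k$ from the model and set
$$z^j_{k+1}:=F(z^j_k,u^j_k)+(1-s_j)w_k+s_j\bar w_k.$$

For the analysis, let

$$\ell_j:=s_j-s_{j-1},\quad\tau_j:=\tfrac12(s_{j-1}+s_j),\quad\hat u^j_k:=\tfrac12(u^{j-1}_k+u^j_k),\quad\xi^j_k:=(z^{j-1}_k-z^j_k)/\ell_j.$$

**Lemma 1 (Link dynamics).** With the indices $j$ and $k$ suppressed, every link satisfies

$$\xi^+=\big(A(\hat u)+B(\hat z)K(\hat z)\big)\xi+w-\bar w, \tag{3}$$

$$\hat z^+=F(\hat z,\hat u)+(1-\tau)w+\tau\bar w+\tfrac{\ell^2}{4}N(K(\hat z)\xi)\xi. \tag{4}$$

*Proof.* The two ends of the link have states $\hat z\pm\frac\ell2\xi$ and inputs $\hat u\pm\frac\ell2K(\hat z)\xi$. By bilinearity, their images under $F$ are

$$F(\hat z,\hat u)\pm\tfrac\ell2\big(A(\hat u)+B(\hat z)K(\hat z)\big)\xi+\tfrac{\ell^2}4N(K(\hat z)\xi)\xi.$$

Add the disturbance terms of Step 3, and take the difference and the mean. ∎

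Thus a finite link obeys the differential dynamics exactly. The only discretization error is a displacement of its midpoint. Since (2) holds for every $w\in\mathbb W$, this displacement is harmless if it fits in the unused part of $\mathbb W$. Its size is governed by

$$\chi:=\min\{c\ge0:\ N(K(z)\xi)\xi\in c\,\mathbb W\ \text{ for all }(z,\xi)\in\mathbb E\}.$$

**Theorem 1 (Exact realization).** Let Assumption 1 hold, and choose

$$J(J+1)\ge\frac{\chi}{1-\sigma},\qquad s_j:=\frac{j(j+1)}{J(J+1)}. \tag{5}$$

Then Algorithm 1 solves Problem 1. Moreover, $E_k:=\sum_j\ell_j\|\xi^j_k\|^2_{M(\hat z^j_k)}$ satisfies $E_0=0$ and

$$\alpha_1\|z_k-\bar z_k\|^2\le E_k,\qquad E_{k+1}\le(1-\alpha)E_k+\nu\|w_k-\bar w_k\|^2. \tag{6}$$

*Proof.* Let $Q:=J(J+1)$. Then $\ell_j=2j/Q$ and $\tau_j=j^2/Q$, so that $\ell_j^2/4=\tau_j/Q$.

Call the chain *valid* at time $k$ if $(\hat z^j_k,\xi^j_k)\in\mathbb E$ for all $j$. Summing links from the nominal end shows that a valid chain satisfies the inclusions of Problem 1, as well as

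$$\hat z^j_k-\bar z_k\in(1-\tau_j)\mathbb D_z,\qquad\hat u^j_k-\bar u_k\in(1-\tau_j)\mathbb D_u.$$

Since $\tau_j>0$ and $0\in\operatorname{int}\mathbb D_z$, validity implies $\hat z^j_k\in\operatorname{int}\mathbb Z$ and $\hat u^j_k\in\mathbb U$.

Fix the nominal trajectory and the disturbances. For $\vartheta\in[0,1]$, consider the chain driven by $\bar w_k+\vartheta(w_k-\bar w_k)\in\mathbb W$ in place of $w_k$. We prove by induction on $k$ that all these chains are valid and depend continuously on $\vartheta$. This is clear for $k=0$.

Suppose that it holds at time $k$. Continuity of $K$ on $\mathbb Z$ gives continuity in $\vartheta$ at time $k+1$. By (4), (5) and convexity of $\mathbb W$,

$$\hat z^j_{k+1}-F(\hat z^j_k,\hat u^j_k)\in\big(1-\tau_j+\tau_j\sigma+\tau_j\chi/Q\big)\mathbb W\subseteq\mathbb W.$$

Hence (2) applies to (3) and yields

$$\|\xi^j_{k+1}\|^2_{M(\hat z^j_{k+1})}\le(1-\alpha)\|\xi^j_k\|^2_{M(\hat z^j_k)}+\nu\vartheta^2\|w_k-\bar w_k\|^2\le\delta^2. \tag{7}$$

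It remains to show that the new midpoints lie in $\mathbb Z$. The set of $\vartheta$ for which they all do is closed. It contains $0$, where every node equals $\bar z_{k+1}$. It is also relatively open, because for such $\vartheta$ the chain is valid by (7), so its midpoints lie in $\operatorname{int}\mathbb Z$. This set is therefore $[0,1]$, which completes the induction.

Finally, take $\vartheta=1$. Averaging (7) with the weights $\ell_j$ gives the second inequality in (6). The first follows from $z_k-\bar z_k=\sum_j\ell_j\xi^j_k$ and Jensen's inequality. ∎

**Remark 2 (Use in tube MPC).** Algorithm 1 can replace the geodesic feedback in [3] once the permitted jump of the optimized initial state is scaled by $\sigma$. The shifted candidate used there for recursive feasibility has zero jump and is unaffected. By (6),

$$\|z_k-\bar z_k\|\le\sqrt{\nu/(\alpha\alpha_1)}\,\max_{i<k}\|w_i-\bar w_i\|.$$

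Any $\mathcal{KL}$ bound on the nominal tracking error therefore gives an input-to-state stability estimate for the plant.

**Remark 3 (Size of $\chi$).** No derivative of $M$ or $K$ enters (5). If $\mathbb W$ is a ball centered at $0$, $\|N(u)z\|\le\bar N\|u\|\|z\|$ and $\|K\|\le\bar K$, then

$$\chi\le(1+\sigma)^2\bar N\bar K\nu R/(\alpha\alpha_1).$$

Whenever $\chi\le2(1-\sigma)$, and in particular for every linear model, one link suffices. The controller is then the static law $u=\bar u+K(\frac{z+\bar z}2)(z-\bar z)$.

### B. Optimality of the number of links

**Theorem 2 (Sharpness).** Let $\sigma=0$, $J\ge1$, $\chi_0>J(J+1)$ and $\Lambda\ge1$. There are a model and a smooth certificate satisfying Assumption 1, with $\chi\le\chi_0$, on which Algorithm 1 with $J$ links fails for every choice of weights. For some disturbance sequence, one state error exceeds $\Lambda$ times its certified bound.

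*Proof.* Let $Q:=J(J+1)$, pick $\chi_1\in(Q,\chi_0)$ and set $\kappa:=(1/Q-1/\chi_1)/Q$. Let $0<\varepsilon\le\kappa/10$ and $0<\theta\le1/18$. For the state $(p,y_1,y_2,y_3,o)$, define

$$F:=(0,\ p,\ u_1,\ pu_1,\ y_1+u_2),\qquad\mathbb Z:=\{|p|\le2\},\qquad\mathbb U:=\{|u_1|\le2\}.$$

Let $\mathbb W$ be the centered box with half-widths $(1,\varepsilon,\varepsilon,1/\chi_1,\varepsilon)$. Let $\psi\in[0,1]$ be a smooth function of $y_3-y_1y_2$ that equals $0$ up to $1/\chi_1+\kappa/2$ and equals $1$ from $1/\chi_1+\kappa$ onward. Choose

$$\dot u_1=\dot p,\qquad\dot u_2=-(1-\psi)\dot y_1,\qquad\|\xi\|_M^2=\dot p^2+\theta^2\|\dot y\|^2+\varepsilon^{-2}\big(\theta^2\psi^2\dot y_1^2+\theta^3\dot o^2\big).$$

Every successor state satisfies $|y_3-y_1y_2|\le1/\chi_1+5\varepsilon$, so $\psi$ vanishes there. The undisturbed differential dynamics give $\dot p^+=0$, $\|\dot y^+\|^2\le18\dot p^2$ and $\dot o^+=\psi\dot y_1$. Thus (2) holds with $\alpha=1-2\theta$, $\nu=1$ and the disturbance norm

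$$\|\omega\|^2:=\omega_p^2+2\theta^2\|\omega_y\|^2+2\theta^3\omega_o^2/\varepsilon^2.$$

Rescaling the coordinates makes this norm Euclidean without changing $\chi$ or the chain. We have $\delta^2\le(1+8\theta^2)/(1-2\theta)<4$ and $\chi=\chi_1\delta^2$. Fix $\theta$, independently of $\varepsilon$, so that $\chi\le\chi_0$. The zero nominal trajectory is admissible, and the certified bound on $|o|$ is $\delta\varepsilon\theta^{-3/2}$.

Apply $w_0=(1,0,0,0,0)$, $w_1=(0,0,0,1/\chi_1,0)$ and $w_2=0$. At time $2$, node $j$ has $y_1=y_2=1-s_j$ and $y_3=(1-s_j)^2+(1-s_j)/\chi_1$. Hence midpoint $j$ has

$$y_3-y_1y_2=\ell_j^2/4+(1-\tau_j)/\chi_1. \tag{8}$$

Let $s^*_j$ denote the weights in (5), and take the first $j\ge1$ with $s_j\ge s_j^*$. Then $s_{j-1}\le s^*_{j-1}$. The ratio $\ell_j^2/\tau_j$ increases with $s_j$ and decreases with $s_{j-1}$, so $\ell_j^2/4\ge\tau_j/Q$. Also $\tau_j\ge1/Q$ and $\ell_j\ge2/Q$.

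Consequently (8) is at least $1/\chi_1+\kappa$, and $\psi=1$ at this midpoint. At time $3$ the plant has $o=\sum_i\ell_i\psi(\hat z^i_2)\ge2/Q$. Choosing $\varepsilon$ small completes the proof. ∎

## IV. Computational Hardness of Static Feedback

Theorem 2 concerns one family of controllers. This section gives a lower bound for arbitrary static controllers.

### A. From circuits to bilinear models

Let $H$ and $P$ be integer matrices with $d$ columns, and let $h$ be an integer vector. Let $n$ bound their dimensions and the absolute values of their entries.

**Assumption 2.** The map $a\mapsto Pa$ is injective on $\mathcal A:=\{a\in\{-1,1\}^d:Ha=h\}$.

The hard task will be to recover $a\in\mathcal A$ from $Pa$. Let $\varepsilon\in(0,1]$ be a parameter. Below, $C$ denotes a fixed polynomial in $n$, which may change between occurrences but never depends on $\varepsilon$ or on the inflation factor $\Lambda$. A term $O(\varepsilon)$ has norm at most $C\varepsilon$. Define

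$$\Gamma(b,a):=\big(b-a,\ d-\langle b,a\rangle,\ Ha-h\big),\qquad\rho(c):=\sqrt{\|c\|^2+\varepsilon^2}.$$

The model is a cascade of nine state blocks. Block 1 is one coordinate, written as $\varepsilon p$, and the model predicts $p^+=0$ for it. For $i=1,\dots,8$, stage $i$ computes the next value of block $i+1$ from the current block $i$, as in Table I. All stages act at every time instant, and names are reused between blocks.

Each stage has its own inputs. These are feedback inputs $v$ and data inputs, the latter written as $\varepsilon^{-2}a$ with $a\in\mathbb R^d$. The gain is zero on all data inputs.

**Table I. Model and gain.**

| Stage | Inputs | Block $i+1$ | Next value, in terms of block $i$ | Gain |
|---|---|---|---|---|
| 1 | $v$ | $(p,o,e,t)$ | $(p,\ (v-p)/\varepsilon,\ pv,\ p+v)$ | $\dot v=\dot p$ |
| 2 | $v,a$ | $(p,o,e,t,b)$ | $(p,\ (v-p)/\varepsilon,\ (3-2v)e,\ (3-2v)t-2e,\ a)$ | $\dot v=\dot p$ |
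| 3 | $a$ | $(p,e,t,r,y,c)$ | $(p,\ e,\ t,\ ta,\ Pa,\ \Gamma(b,a))$ | |
| 4 | $a$ | $(p,t,r,y,c,\eta,\zeta)$ | $(p,\ t,\ r,\ y,\ c,\ a,\ ea)$ | |
| 5 | $v$ | (as block 5, $g$) | (block 5, $v$) | $\dot v=\langle\eta,r\rangle\dot p$ |
| 6 | $a$ | (as block 6, $b$) | (block 6, $a$) | |
| 7 | $a$ | $(g,c)$ | $\big(\langle\zeta,a\rangle-g,\ (c,\Gamma(b,a),Pa-y)\big)$ | |
| 8 | $v$ | $o$ | $g+\langle c,v\rangle$ | $\dot v=-c\,\dot g/\rho(c)^2$ |

The coordinates $p,o,e,t,g$ are scalars, and $v$ is a scalar except in stage 8. The model has the form (1), with $n_z,n_u\le C$. Its zero-input equilibrium $z^\circ$ is an integer vector. We call the three coordinates named $o$ the *outputs*.

The true plant is the deterministic map $\tilde F$ that sets $p^+=1$ in block 1 and rounds every other coordinate of $F$ to the nearest multiple of $\varepsilon$, with ties rounded up. Let $\mathbb W$ be the centered ball of radius $\varepsilon n_z$. Then $F$ is a bilinear Koopman model of $\tilde F$ for the identity lifting, and its mismatch lies in $\operatorname{int}\mathbb W$ everywhere.

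The idea is as follows. The first two outputs force $v\approx p$, which produces $e=p^2(3-2p)$ and $t=6p(1-p)$. The record $r=ta$ then vanishes at the nominal state, where $p=0$, and at the plant, where $p=1$. Between them it reveals $a$. Stage 5 asks for one entry of $a$, and the last three stages check the answer.

### B. Contraction certificate

The certificate must also cover data that do not belong to $\mathcal A$. Such data make $c$ nonzero, which gives stage 8 the authority to cancel the error. To quantify this, define

$$D(t,r,y):=\sum_{l=1}^d\big||r_l|-|t|\big|+\|Hr-th\|_1+\|Pr-ty\|_1.$$

**Lemma 2 (Error bounds).** Let Assumption 2 hold, $|t|\le C$ and $a\in[-1,1]^d$. For all $b,r,y$,

$$D(t,ta,Pa)\le C\|\Gamma(b,a)\|, \tag{9}$$

$$\|r-ta\|\le C\big(D(t,r,y)+\|\Gamma(b,a)\|+\|Pa-y\|\big). \tag{10}$$

*Proof.* We have

$$\sum_l(1-|a_l|)\le d-\|a\|^2=(d-\langle b,a\rangle)+\langle b-a,a\rangle\le C\|\Gamma(b,a)\|,$$

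which gives (9). Let $\Delta$ be the bracket in (10). Choose $a',a''\in\{-1,1\}^d$ with $\|r-ta'\|_1=\sum_l||r_l|-|t||$ and $\|a-a''\|_1=\sum_l(1-|a_l|)$. Both norms are at most $C\Delta$, so the triangle inequality gives

$$|t|\big(\|Ha'-h\|+\|Ha''-h\|+\|P(a'-a'')\|\big)\le C\Delta.$$

If $a'\ne a''$, one of these three integer vectors is nonzero by Assumption 2, and then $|t|\le C\Delta$. In either case $|t|\|a'-a''\|\le C\Delta$, and (10) follows. ∎

Let $D_\varepsilon$ be obtained from $D$ by replacing every absolute value $|s|$, including those in the 1-norms, by $\sqrt{s^2+\varepsilon^2}$. It is smooth, satisfies $|D_\varepsilon-D|\le C\varepsilon$, and is $C$-Lipschitz on sets bounded by $C$. Put $\lambda:=D_\varepsilon(t,r,y)/\rho(c)$ and

$$\begin{aligned}
L_2&:=(\dot o,\ \dot e-t\dot p), & L_3&:=(L_2,\ \dot b), & L_4&:=(\dot e-t\dot p,\ \dot y,\ \dot c),\\
L_5&:=(\dot\zeta-t\eta\dot p,\ \dot y,\ \dot c), & L_6&:=(L_5,\ \dot g-\langle\eta,r\rangle\dot p), & L_7&:=(L_6,\ \dot b),\\
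L_8&:=\dot c, & L_9&:=\dot o.
\end{aligned}$$

Each $L_i$ is evaluated on the coordinates of block $i$. With $\xi_i$ the tangent vector of that block, define $q_1:=|\dot p|$ and, for $i\ge2$,

$$q_i^2:=\|\xi_i\|^2+\varepsilon^{-2}\|L_i\|^2+\begin{cases}\lambda^2\dot p^2,&4\le i\le7,\\ \dot g^2/\rho(c)^2,&i=8,\\0,&\text{otherwise.}\end{cases}$$

The metric is $\|\xi\|_M^2:=\sum_i\mu_iq_i^2$, with weights $\mu_i>0$ chosen below. It is smooth and positive definite.

From now on $\sigma=0$. Let $r_o$ be the largest absolute value of an output on $\mathbb D_z$, and let $r_u$ be the largest norm on $\mathbb D_u$.

**Lemma 3 (Certificate).** Let Assumption 2 hold. There are weights $\mu_i$ and boxes $\mathbb Z,\mathbb U$, computable in polynomial time for rational $\varepsilon$, such that Assumption 1 holds with $\alpha=1/2$ and $\nu=2/\varepsilon^2$, and

$$r_o\le C\varepsilon,\qquad r_u\le C,\qquad\chi\le C/\varepsilon,\qquad F(\mathbb Z\times\mathbb U)+\mathbb W\subseteq\mathbb Z.$$

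Every undisturbed trajectory from $z^\circ$ with all $v=0$ and all $a\in[-1,1]^d$ is admissible.

*Proof.* Consider stage $i$. Suppose that $a\in[-1,1]^d$, and that $v$ and the named coordinates of block $i$ other than $o$ are bounded by $C$. Let $z^+$ be the value in Table I plus $O(\varepsilon)$, and let $\xi^+$ be the image of $\xi$ under the closed-loop Jacobian. We claim that

$$\|\dot v\|\le Cq_i,\qquad q_{i+1}(z^+;\omega)\le C\|\omega\|/\varepsilon,\qquad q_{i+1}(z^+;\xi^+)\le Cq_i(z;\xi). \tag{11}$$

The first bound follows from Table I and does not use the bound on $v$. The second follows from $\rho\ge\varepsilon$ and $\lambda\le C/\varepsilon$. We verify the third term by term.

*The term $\|\xi^+\|$.* The rows $(v-p)/\varepsilon$ give $\dot o^+=0$. The other rows have derivatives bounded by $C$ in $v$ and in the named coordinates. Hence $\|\xi^+\|\le Cq_i$.

*The term $L_{i+1}$.* Since $\dot a=0$, a newly created $\dot b$ or $\dot y$ vanishes. Each $\dot c^+$ is a linear combination of entries of $L_i$ with coefficients bounded by $C$. An expression copied from $L_i$ changes by $O(\varepsilon)\dot p$. The remaining entries are

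$$\begin{aligned}
&\text{stage 1:}&\dot e^+-t^+\dot p^+&=O(\varepsilon)\dot p,\\
&\text{stage 2:}&\dot e^+-t^+\dot p^+&=(3-2v)(\dot e-t\dot p)+O(\varepsilon)\dot p,\\
&\text{stage 4:}&\dot\zeta^+-t^+\eta^+\dot p^+&=a(\dot e-t\dot p)+O(\varepsilon)\dot p,\\
&\text{stage 5:}&\dot g^+-\langle\eta^+,r^+\rangle\dot p^+&=O(\varepsilon)\dot p,\\
&\text{stage 8:}&\dot o^+&=\varepsilon^2\dot g/\rho(c)^2+\langle\dot c,v\rangle.
\end{aligned}$$

All have norm at most $C\varepsilon q_i$.

*The term with $\lambda$.* In stage 3, (9) gives $D_\varepsilon^+\le C(\|\Gamma(b,a)\|+\varepsilon)\le C\rho(c^+)$, so $\lambda^+\le C$. In stages 4–6, the tuple $(t,r,y,c)$ is copied up to $O(\varepsilon)$. Thus $D_\varepsilon^+\le D_\varepsilon+C\varepsilon$ and $\rho(c)\le C\rho(c^+)$, so $\lambda^+\le C(1+\lambda)$.

*The term $\dot g/\rho(c)$.* In stage 7,

$$\dot g^+=\langle\dot\zeta,a\rangle-\dot g=\langle\eta,ta-r\rangle\dot p+O(\varepsilon)q_7.$$

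Up to $O(\varepsilon)$, the vector $c^+$ contains $c$, $\Gamma(b,a)$ and $Pa-y$. Since $D\le\lambda\rho(c)+C\varepsilon$, inequality (10) gives $\|ta-r\|\le C(1+\lambda)\rho(c^+)$. Hence $|\dot g^+|\le C\rho(c^+)q_7$, and (11) is proved.

We now choose the boxes and weights one block at a time. The stated $\alpha$ and $\nu$ give $\delta=2n_z$. Start with $\mu_1:=1$ and $\mathbb Z_1:=\{|p|\le3n_z\}$. Given $\mu_i$ and $\mathbb Z_i$, proceed as follows.

1. Let $\mathbb U_i$ impose $\|a\|_\infty\le1$ and $\|v\|_\infty\le C\delta/\sqrt{\mu_i}$, with $C$ from the first bound in (11).
2. Let $C_i\ge1$ be an integer that serves in the other two bounds on $\mathbb Z_i\times\mathbb U_i$. Set $\mu_{i+1}:=\mu_i/(4C_i^2)$.
3. Let $\mathbb Z_{i+1}$ be a box that contains all disturbed successors of $\mathbb Z_i\times\mathbb U_i$ with margin $\delta/\sqrt{\mu_{i+1}}$.

There are only eight stages, so all $1/\mu_i$, all bounds on $v$ and all bounds on non-output coordinates are at most $C$. No stage map, gain or metric coefficient depends on the outputs.

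Let $\mathbb Z$ and $\mathbb U$ be the products of these boxes. Block 1 has $\xi_1^+=0$ and $q_1(\omega)=|\omega_1|/\varepsilon$, so (11) gives

$$\|\xi^++\omega\|^2_{M(z^+)}\le2\sum_{i=1}^8\mu_{i+1}C_i^2q_i^2+\frac2{\varepsilon^2}\|\omega\|^2\le\frac12\|\xi\|^2_{M(z)}+\frac2{\varepsilon^2}\|\omega\|^2.$$

This is (2). On $\mathbb E$ we have $q_i\le\delta/\sqrt{\mu_i}\le C$. This bounds $r_o$ and $r_u$ and, with the margins above, gives admissibility. The entries of $N(K\xi)\xi$ are constant multiples of $\dot p\dot v$, $\dot e\dot v$, $\dot t\dot v$ and $\langle\dot c,\dot v\rangle$. They are at most $C$, so $\chi\le C/\varepsilon$. ∎

### C. Lower bound

**Definition 2 (Digital controller).** A digital controller is a Boolean circuit with $T$ gates and $S$ memory bits that have a fixed initial value. At time $k$ it reads $(k,z_k,\bar z_k,\bar u_k)$ and the memory, and writes $u_k$ and the new memory. Numbers are rationals in binary notation. The controller is *static* if $S=0$.

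It *keeps the tube up to the factor $\Lambda$* if its closed loop with $\tilde F$ satisfies

$$|o_{k+1}-\bar o_{k+1}|\le\Lambda r_o,\qquad\|u_k-\bar u_k\|\le\Lambda r_u,\qquad k=0,\dots,8, \tag{12}$$

for all three outputs. This is required for every admissible nominal trajectory with $\bar z_0=z_0=z^\circ$ whose entries are multiples of $\varepsilon$.

Requirement (12) is much weaker than Problem 1. The circuit may also depend in any way on the model, the certificate and the true plant.

**Theorem 3 (Cost of static feedback).** Let Assumption 2 hold and let $\Lambda\ge2$ be an integer. There is a choice of $\varepsilon$, with $1/\varepsilon\le C\Lambda$ a power of two, for which the following hold.

(i) Algorithm 1 solves Problem 1 with $J\le C\sqrt\Lambda$. It gives a digital controller of size $\operatorname{poly}(n,\Lambda)$ that keeps the tube up to the factor $1$.

(ii) Some static digital controller keeps the tube up to the factor $2$.

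(iii) Every digital controller that keeps the tube up to the factor $\Lambda$ yields a circuit of size $2^S\operatorname{poly}(T,n,\Lambda)$ that recovers each $a^*\in\mathcal A$ from $Pa^*$.

*Proof.* The bound on $J$ follows from Theorem 1 and Lemma 3. Each step of Algorithm 1 is a rational computation of bounded depth, with polynomially long sums. Over nine steps, exact arithmetic therefore needs polynomially many bits. This proves (i).

For (ii), let $u^\circ$ be the input given by Remark 1. Choose a rational $u$ so close to it that $\|u-u^\circ\|\le r_u$ and $\tilde F(z,u)-F(z,u^\circ)\in\mathbb W$. This is possible because $\|\tilde F-F\|\le\varepsilon\sqrt{n_z}<\varepsilon n_z$ and $F$ is continuous. The argument of Remark 1 then still applies. Only finitely many arguments occur, so a lookup table implements this feedback.

For (iii), fix $a^*\in\mathcal A$ and $l\in\{1,\dots,d\}$. Write $y^*:=Pa^*$, and let $\mathbf e_l$ be the $l$-th unit vector. Consider the nominal trajectory with the following inputs:

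- stage $i$ receives $a=a^*$ at time $i$, for $i\in\{2,3,6,7\}$;
- stage 4 receives $a=\mathbf e_l$ at time $4$;
- all other inputs are zero.

It is admissible by Lemma 3, has integer entries and has zero outputs.

*Step 1: most coordinates are independent of the controller.* By (12) and the scalings in the model, stages 1 and 2 satisfy $|v-p|\le C\Lambda\varepsilon^2$ at all times $k\le8$. Similarly, every $a$ is within $C\Lambda\varepsilon^2$ of its nominal value.

Call the three outputs and the three coordinates named $g$ *free*. The updates of the other coordinates involve neither the free ones nor the inputs of stages 5 and 8. Define their *ideal* values by running the plant with the nominal data and with $v=p$ in stages 1 and 2. These values are integers bounded by $C$.

If the non-free coordinates are ideal at time $k$, their next values before rounding are within $C\Lambda\varepsilon^2$ of the ideal ones. Choose $\varepsilon$ so that this is less than $\varepsilon/2$. Rounding then restores the ideal values, and by induction they hold throughout.

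*Step 2: the state loses $a^*$.* Block 3 has $(p,e,t,b)=(1,1,0,a^*)$ at time $3$. At time $4$, block 4 is therefore

$$(p,e,t,r,y,c)=(1,1,0,0,y^*,0),$$

and $b$ in block 3 has been overwritten by zero. Thus all non-free coordinates of $z_4$ can be computed from $y^*$ alone. Likewise, $\bar z_4,\bar u_4,\bar z_5,\bar u_5$ can be computed from $(y^*,l)$.

By (12), the six free coordinates of $z_4$ are multiples of $\varepsilon$ bounded by $C\Lambda$. Together with the memory read at time $4$, they range over at most $2^S(C\Lambda/\varepsilon)^6$ configurations. The actual configuration does not depend on $l$, which is first revealed at time $4$.

*Step 3: the controller must reproduce $a^*_l$.* At time $5$, block 5 has $\zeta=\mathbf e_l$. Let $v_5$ be the input of stage 5 at that time. At time $8$, block 8 has $c=0$ and $g=a^*_l-v_5+O(\varepsilon)$. Since $c=0$, the last output at time $9$ equals this $g$, whatever stage 8 does. Hence $|a_l^*-v_5|\le C\Lambda\varepsilon$. Choose $\varepsilon$ so that this is also less than $1$. Then $a^*_l=\operatorname{sign}v_5$.

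*Step 4: inversion.* Given $y^*$, try each configuration from Step 2. For every $l$, evaluate the controller at time $4$, apply $\tilde F$, evaluate the controller at time $5$ and record $\operatorname{sign}v_5$. Discard configurations that produce invalid encodings. Each remaining one gives a candidate $a$, which we accept if $a\in\mathcal A$ and $Pa=y^*$.

The actual configuration produces $a^*$, and Assumption 2 excludes any other accepted vector. Both requirements on $\varepsilon$ can be met with $1/\varepsilon\le C\Lambda$, which gives the stated size. ∎

**Corollary 1.**

(a) Suppose that products of two primes cannot be factored by polynomial-size circuits. For every polynomial $\Lambda\ge2$, there is a family of polynomial-size models with RCCMs on which the chain controller has polynomial size, but no polynomial-size digital controller with $O(\log n)$ memory bits keeps the tube up to the factor $\Lambda$.

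(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves Problem 1 for all certified models by mapping the model, the sets, the certificate and $(z_k,\bar z_k,\bar u_k)$ to $u_k$.

*Proof.* A Boolean circuit can be encoded by linear equations in 0/1 variables. A NOT gate gives $i_1+i_2=1$. An AND gate with output $i_3$ gives $i_1+i_2=2i_3+i_4$, with one auxiliary bit $i_4$. The circuit inputs determine all variables. Substituting $i=(1+a)/2$ and clearing denominators gives a system $Ha=h$.

For (a), use a circuit that multiplies two integers and tests that they are primes in nondecreasing order. It has polynomial size because primality is decidable in polynomial time [20]. Add an equation that forces the test to succeed, and let $P$ select the bits of the product. Unique factorization gives Assumption 2, and Theorem 3 applies.

For (b), encode a formula with exactly one satisfying assignment, force its value to be true, and take $P=0$ and $\Lambda=2$. The construction and Step 4 run in polynomial time, so the algorithm would find the assignment. By the Valiant–Vazirani theorem [21], a polynomial-time algorithm that does this for all uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$. ∎

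**Remark 4 (Scope).** Corollary 1 covers cold-started geodesic solvers, learned geodesic surrogates and directly learned static tracking laws, at any polynomial precision. It is a worst-case statement and says nothing about typical learned metrics. It concerns a tracking controller that must follow any admissible nominal trajectory, as geodesic feedback does. It does not cover controllers with preview, or schemes that restrict the planner to favorable trajectories.

## V. Illustrative Example

The mechanism can be seen in closed form. Take $d=1$, $H=h=0$ and $P=1$, and use the nominal trajectory from the proof of Theorem 3 with $a^*=1$. Omit the rounding from the plant, so that the only mismatch is $p^+=1$ in block 1. The last output at time $9$ is then $1-v_5$, and its certified bound is $O(\varepsilon)$.

*a) Straight-line feedback:* The gains of stages 1 and 2 are constant, so these stages apply $v=p$. At time $5$, both endpoints have $r=0$ in block 5. The gain of stage 5 vanishes on the segment between them. Hence $v_5=0$ and the output is $1$.

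*b) Frozen-metric QP iteration:* Each QP in [3] minimizes the discretized energy with the metric frozen along the previous iterate. Assume positive quadrature weights and enough nodes to determine $\gamma'$ and integrate it exactly. Stages 1 and 2 again apply $v=p$.

In block 5, $\dot r$ enters the frozen cost only through $\mu_5\|\dot r\|^2$, and $r$ has zero boundary values. Every iterate therefore has $r\equiv0$. The output is again $1$, for every polynomial degree and every number of iterations. For small $\varepsilon$, this iteration leaves the tube of a valid smooth RCCM, with no complexity assumption needed.

*c) Chain controller:* At time $5$, node $j$ has $p=1-s_j$ and $r=6s_j(1-s_j)$ in block 5. Thus $v_5$ is the trapezoidal approximation of $\int_0^16s(1-s)\,ds=1$. For the weights (5), the output is

$$1-v_5=\sum_{j=1}^J\ell_j^3=\frac2{J(J+1)}.$$

It meets the certified bound with $J$ of order $\varepsilon^{-1/2}$, in agreement with Theorem 1.

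## VI. Conclusion

A valid and cheaply evaluated RCCM for a bilinear Koopman model need not come with a cheap static tracking controller. Without preview, keeping even an inflated tube is as hard as factoring in the worst case. With memory, the tube is realized exactly by $J$ links whenever $J(J+1)\ge\chi/(1-\sigma)$. For undisturbed nominal trajectories, no choice of weights improves this condition.

Two questions remain open. The first is whether controllers outside the chain family can achieve a cost that grows more slowly than $\sqrt\chi$. The second is whether the lower bound persists when the entire nominal trajectory is known in advance.
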